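# The Multiplicity of an Early Alignment Direction is a Ratio of Determinants

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a two-layer ReLU network is trained from a small initialisation, its neurons first align with the extremal vectors of the training set. For large samples, these vectors are known to concentrate around the critical points of a population function $G$. We ask how many of them gather around a single such point. For a smooth activation the answer would be one. For ReLU, we show that the mean number converges to an explicit ratio of determinants, which is larger than one. It equals $(1+2\sigma/\pi)^{d-1}$ for a Gaussian linear model with noise level $\sigma$. This follows from an asymptotic formula that holds for every data distribution with a positive, continuous and light-tailed density. The formula also decides a conjecture of Boursier and Flammarion for these distributions: the mean number of extremal vectors is bounded in the sample size $n$ if and only if $G$ is a Morse function. This condition is generic, but it fails for a single ReLU teacher with label noise, where the mean number grows like $n^{(d-1)/4}$.

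**Keywords:** Early Alignment, ReLU Networks, Extremal Vectors, Kac–Rice Formula

## 1 Introduction

Gradient flow from a small initialisation begins with a phase in which the neurons of a ReLU network rotate while the predictor stays close to zero. This *early alignment* was identified by Maennel et al. (2018) and made quantitative for general data by Boursier and Flammarion (2025a). It is the first step of many complete descriptions of training in the feature learning regime (Boursier et al., 2022; Min et al., 2024; Town et al., 2026). The neurons rotate towards the critical points, on the unit sphere, of
$$G_n(w)=\frac1n\sum_{k=1}^n y_k\langle w,x_k\rangle_+ .$$
These are the directions of the *extremal vectors*. Their number measures how much of the width of the network survives the phase.

Little is known about this number. The general bound counts activation patterns and is a polynomial in $n$ of degree about $d$ (Cover, 1965). Boursier and Flammarion (2025a, Section 6) conjecture that in low dimension it does not depend on $n$ for structured models such as those of Bach (2017, Table 1), which include linear and one-hidden-layer teachers.

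The best result in this direction is due to Boursier and Flammarion (2025b, Proposition 3.1). With high probability, every extremal vector is close to an extremal vector of the population function $G=\mathbb E\,G_n$. The same work finds exactly two extremal vectors in a linear model whose inputs keep a margin from the teacher's hyperplane.

Concentration locates the extremal vectors, but it does not count them. This leads to a question that does not seem to have been considered.

> *How many extremal vectors lie behind one critical point of $G$?*

For smooth empirical risks, each non-degenerate population critical point has exactly one empirical counterpart (Mei et al., 2018). The situation is different for ReLU.

**Contributions.** We first compute the asymptotic density of extremal directions on the sphere, without any non-degeneracy assumption (Theorem 1). It gives the multiplicity of a non-degenerate critical point in closed form, and shows that the mean total count is bounded exactly when $G$ is Morse (Theorem 2). The additional directions are exactly orthogonal to a few training inputs, whose limiting law is determinantal.

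We then apply the formula to Gaussian inputs and noisy labels (Theorem 3). The conjecture holds for a linear teacher, with a constant that is exponential in $d$. It fails for a single ReLU neuron, for the absolute value and for random labels. A second moment bound shows that this growth is not due to rare samples (Theorem 4).

Our method belongs to the Kac–Rice family, which has been applied to smooth empirical risks (Maillard et al., 2020) and to the kinks of random ReLU networks in input space (Özkan and Hirsch, 2026). Here the critical points that matter lie where $G_n$ is not differentiable. We handle them by conditioning on the samples that create the kink, as Koenker and Bassett (1978) did for regression quantiles. Their problem is convex, so no multiplicity arises there. Williams et al. (2019) observed that neurons can stop on the hyperplane of a sample.

## 2 Setting

The samples $(x_k,y_k)\in\mathbb R^d\times\mathbb R$ are i.i.d., and $d\ge2$ is fixed. We write $z_k=y_kx_k$. The symbol $dy$ stands either for the Lebesgue measure on $\mathbb R$ or for the counting measure on $\{-1,1\}$.

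**Assumption 1.** The pair $(x,y)$ has a continuous density $p$ with respect to $dx\,dy$, and $0<p(x,y)\le Ce^{-c(\|x\|+|y|)}$.

The network $h_\theta(x)=\sum_{j\le m}a_j\langle w_j,x\rangle_+$ follows the Clarke subgradient flow of $\frac1{2n}\sum_k(h_\theta(x_k)-y_k)^2$. For the logistic loss, $G_n$ is only multiplied by $1/2$, so all the counts below are unchanged. While $h_\theta\approx0$, a neuron with direction $w$ is driven by the set
$$\mathfrak D_n(w)=\Big\{\frac1n\sum_{k\in S(w)}z_k+\frac1n\sum_{k\in K(w)}\eta_kz_k\ \Big|\ \eta_k\in[0,1]\Big\}.$$
Here $S(w)=\{k:\langle w,x_k\rangle>0\}$ is the set of *active* samples, and $K(w)=\{k:\langle w,x_k\rangle=0\}$ is the set of *pins* of $w$.

**Definition 1.** A unit vector $w$ is an **extremal direction** if $tw\in\mathfrak D_n(w)$ for some $t\neq0$. Necessarily $t=G_n(w)$.

Let $\mathcal E_n$ be the set of extremal directions. The extremal vectors of Boursier and Flammarion (2025a) are the vectors $G_n(w)w$ with $w\in\mathcal E_n$. We denote by $N_n(U)$ the cardinality of $\mathcal E_n\cap U$. Among these points, $N_n^{\max}(U)$ are local maxima of $G_n$ on the sphere and $N_n^{\min}(U)$ are local minima. The others are called saddles. We omit $U$ when it is the whole sphere.

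**Lemma 1.** Under Assumption 1, the following holds almost surely. Distinct extremal directions have distinct activation patterns and give distinct extremal vectors. Each $w\in\mathcal E_n$ has at most $d-1$ pins. It is a local maximum if and only if all its pins have negative labels and, in addition, $G_n(w)>0$ or $|K(w)|=d-1$.

Local minima are described by reversing all signs. Every local extremum attracts neurons, even when $G_n$ has saddles.

**Proposition 1.** Under Assumption 1, for almost every dataset there are $\rho,\zeta,\lambda_0,T>0$ such that the following holds. Take any width $m$, any $\lambda<\lambda_0$, and any solution of the flow with $|a_j^0|=\|w_j^0\|=\lambda/\sqrt m$. If $a_j^0>0$ and the direction of $w_j^0$ is within $\rho$ of a local maximum $w\in\mathcal E_n$, then at time $T\ln(1/\lambda)$ it is within $\lambda^\zeta$ of $w$. The same holds for $a_j^0<0$ and local minima.

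With random signs and uniform directions, a wide enough network therefore forms at least $N_n^{\max}+N_n^{\min}$ distinct clusters as $\lambda\to0$.

### 2.1 Notations

We set $q=d-1$. The unit sphere is $\mathbb S$, its surface measure is $dw$, and $P_w$ is the orthogonal projection on $w^\perp$. The operators $\nabla$ and $\nabla^2$ are the gradient and Hessian on $\mathbb S$. Determinants of operators on $w^\perp$ are taken in dimension $q$. The positive constants $c,C$ may change from line to line. Except in Appendices A.1 and A.2, where the dataset is fixed, they depend neither on $n$ nor on $w$. Complete proofs are in the appendix.

## 3 The Density of Extremal Directions

Let
$$Z_w=yx\,\mathbf 1\{\langle w,x\rangle>0\},\qquad D(w)=\mathbb E Z_w,\qquad G(w)=\langle w,D(w)\rangle .$$
Let $\gamma_w$ be the centred Gaussian density on $w^\perp$ with the same covariance as $P_wZ_w$. The samples on the hyperplane of $w$ enter through the matrices
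$$A_\chi(w)=\int_{w^\perp}\!\int\chi(x,y)\,|y|\,xx^\top p(x,y)\,dy\,dx ,$$
defined for Borel weights $\chi$ with values in $[0,1]$. We write $A_+$ and $A_-$ for $\chi=\mathbf 1\{y>0\}$ and $\chi=\mathbf 1\{y<0\}$. Both are continuous in $w$ and positive definite on $w^\perp$.

**Lemma 2.** Under Assumption 1, $G$ is of class $C^2$, with $\nabla G(w)=P_wD(w)$ and $\nabla^2G=A_+-A_--G\,I$.

**Theorem 1.** Under Assumption 1, for every weight $\chi$ there are functions $\varepsilon_n$ such that, uniformly over Borel sets $U\subset\mathbb S$,
$$\mathbb E\sum_{w\in\mathcal E_n\cap U}\ \prod_{k\in K(w)}\chi(x_k,y_k)
=n^{q/2}\int_U\Big[\det\big(|G|\,I+A_\chi\big)\,\gamma_w\big(\sqrt n\,\nabla G\big)+\varepsilon_n\Big]dw+\mathcal O(e^{-cn}),$$
and, for every $r>0$,
$$\sup_{w\in\mathbb S}\ \big(1+\sqrt n\|\nabla G(w)\|\big)^r\,|\varepsilon_n(w)|\longrightarrow0 .$$
The same formula holds for $\mathbb E N_n^{\max}(U)$ with the determinant $\det((G)_+I+A_-)$, and for $\mathbb E N_n^{\min}(U)$ with $\det((-G)_+I+A_+)$.

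Recall that $G$ is *Morse* if its Hessian is invertible at every critical point. It is *Morse–Bott of dimension $\kappa$* if its critical set is a finite disjoint union of smooth closed submanifolds, of largest dimension $\kappa$, whose tangent spaces are the kernels of the Hessian. A constant function is Morse–Bott of dimension $q$.

**Theorem 2.** Let Assumption 1 hold.

(i) Let $w^\star$ be a non-degenerate critical point of $G$, and let $U$ be a closed neighbourhood of $w^\star$ containing no other critical point. Then
$$\mathbb E N_n(U)\longrightarrow\operatorname{mult}(w^\star):=\frac{\det\big(|G|\,I+A_++A_-\big)}{\big|\det\big(G\,I-A_++A_-\big)\big|}(w^\star)\;>\;1 .$$
For local maxima and local minima, the numerator becomes $\det((G)_+I+A_-)$ and $\det((-G)_+I+A_+)$ respectively.

(ii) If $G$ is Morse, $\mathbb E N_n$ converges to the sum of the multiplicities. Otherwise, $\mathbb E N_n\ge\mathbb E N_n^{\max}\to\infty$.

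(iii) If $G$ is Morse–Bott of dimension $\kappa$, then $n^{-\kappa/2}\mathbb E N_n$ and $n^{-\kappa/2}\mathbb E N_n^{\max}$ have finite positive limits.

The two determinants in (i) contain the same three terms. These terms carry signs in the Hessian and add up in the count. A margin around the hyperplane formally sets $A_\pm=0$ and gives multiplicity one, in agreement with Boursier and Flammarion (2025b).

**Remark 1.** The Morse condition is generic for real labels. Replacing $y$ by $y+\langle b,x\rangle$ adds $P_w\mathbb E[xx^\top\mathbf 1\{\langle w,x\rangle>0\}]\,b$ to $\nabla G(w)$, and this term is a surjective function of $b$. The pairs $(w,b)$ where the gradient vanishes thus form a $C^1$ manifold of dimension $d$. By Sard's theorem, applied to the projection on $b$, the perturbed function is Morse for almost every $b$.

**Remark 2.** Theorem 1 also describes the pins. In case (i), set $B=|G|I+A_++A_-$ at $w^\star$. For continuous $\chi$, the ratio of the weighted to the unweighted mean count tends to $\det(I-B^{-1}A_{1-\chi})$. This is the generating functional of the determinantal point process on $(w^\star)^\perp\times\mathbb R$ with kernel $x^\top B^{-1}x'$ and reference measure $|y|\,p\,dx\,dy$.

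For symmetric models, an exact identity shows that any growth of the mean count comes from pinned directions.

**Proposition 2.** Suppose that Assumption 1 holds and that $(x,y)$ and $(-x,-y)$ have the same law. For all $n$ and $d$, the mean number of extremal directions without pins is $2-2^{1-n}$.

**Sketch of proof.** The ratio in Theorem 2 is easy to interpret when $d=2$. Along the circle, the derivative of $G_n$ drifts at rate $-G$ between two kinks. It jumps upwards at mean rate $A_+$ and downwards at mean rate $A_-$. Its total variation per unit angle is thus $|G|+A_++A_-$, while its net displacement is $|G-A_++A_-|$. The mean number of crossings of a level is the quotient of the two.

In general dimension, we fix $j$ pins. Extremality then means that the sum of the active $z_k$ lies in a cylinder over a parallelotope. A change of variables writes the probability of this event as an exact integral over $w$, and a local limit theorem evaluates it. The Jacobian contributes $|G|^{q-j}e_j(A_\chi)$, where $e_j$ is the $j$-th elementary symmetric function of the eigenvalues. Summing over $j$ gives the determinant.

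## 4 Teachers with Many Extremal Vectors

We now consider the single-index model
$$x\sim\mathcal N(0,I_d),\qquad y=f^\star(\langle\beta,x\rangle)+\sigma\xi, \tag{1}$$
where $\|\beta\|=1$, $\sigma>0$, $f^\star$ is Lipschitz, and $\xi\sim\mathcal N(0,1)$ is independent of $x$. It satisfies Assumption 1.

**Theorem 3.** In model (1), the following holds as $n\to\infty$.

| Teacher $f^\star(t)$ | Critical set of $G$ | Asymptotic equivalent of $\mathbb E N_n$ |
|---|---|---|
| $t$ | $\{\pm\beta\}$ | $2\,(1+2\sigma/\pi)^{d-1}$ |
| $t_+$ | $\{\pm\beta\}$ | $\dfrac{\Gamma(1+q/4)}{\Gamma(1+q/2)}\Big(\dfrac{2\sigma}{\pi}\Big)^{q/2}\,n^{(d-1)/4}$ |
| $b-\lvert t\rvert$ | $\{\pm\beta\}\cup(\mathbb S\cap\beta^\perp)$ | $C_{d,\sigma,b}\;n^{(d-2)/2}$, with $C_{d,\sigma,b}>0$ |
| $0$ | $\mathbb S$ | $\operatorname{area}(\mathbb S)\,(n/\pi^3)^{(d-1)/2}$ |

The first two teachers have the same population critical set, yet one count is bounded and the other diverges. A result on the location of the extremal vectors cannot distinguish them.

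A large mean could come from rare samples. The next theorem rules this out.

**Theorem 4.** Let Assumption 1 hold.

(i) Set $\alpha=\kappa/2$ if $G$ is Morse–Bott of dimension $\kappa$, and $\alpha=q/4$ for model (1) with $f^\star(t)=t_+$. There is $c>0$ such that $\mathbb P(N_n^{\max}\ge cn^\alpha)\ge c$ for all large $n$. Almost surely, $N_n^{\max}\ge cn^\alpha$ for infinitely many $n$.

(ii) Let $w^\star$ be a non-degenerate critical point of $G$. For some $L>0$ and all large $n$, the ball of radius $L/\sqrt n$ around $w^\star$ contains at least two extremal directions with probability at least $c$. If $d\ge3$, it contains a saddle with probability at least $c$.

For a noisy single ReLU teacher, the number of attracting directions is therefore almost surely unbounded in $n$, in every dimension $d\ge2$.

## 5 Discussion

**Early alignment and sparsity.** Boursier and Flammarion (2025a) suggest that interpolation fails in low dimension because fewer than $n$ directions remain after alignment. Theorem 2 confirms this premise for generic distributions. For the last three teachers of Theorem 3, however, the mean number of local maxima grows faster than $n$ as soon as $d\ge6$, $d\ge5$ and $d\ge4$ respectively.

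These directions need not matter equally. For the ReLU teacher they gather near $-\beta$, where $G$ vanishes and neurons grow slowly. For the teacher $b-|t|$ with large $b$, they gather where $|G|$ is maximal. We make no claim on their role after the early phase.

**Saddle points.** The main alignment theorem of Boursier and Flammarion (2025a) assumes that $G_n$ has no saddle. By Theorem 4(ii), this assumption fails with non-vanishing probability when $d\ge3$. This is so even for the noisy linear model, whose population function has no saddle.

**Limitations.** The dimension is fixed, and the exponential dependence on $d$ is proved only for the mean. We do not prove that the probability in Theorem 4(i) approaches one as the constant in front of $n^\alpha$ decreases. Assumption 1 excludes noiseless labels and inputs with a constant coordinate.

## 6 Conclusion

The mean number of extremal vectors is governed by the critical geometry of $G$ and by the samples near the corresponding hyperplanes. Each non-degenerate critical point carries a finite multiplicity, given by a ratio of determinants. Any degeneracy makes the mean count diverge, and this already happens for a single ReLU neuron.

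## References

- F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR* 18, 2017.
- E. Boursier and N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. *JMLR* 26, 2025a. arXiv:2401.10791.
- E. Boursier and N. Flammarion. Simplicity bias and optimization threshold in two-layer ReLU networks. *ICML*, 2025b. arXiv:2410.02348.
- E. Boursier, L. Pillaud-Vivien and N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. *NeurIPS*, 2022.
- T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers* 14, 1965.
- C.-G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete* 5, 1966.
- R. Koenker and G. Bassett. Regression quantiles. *Econometrica* 46, 1978.
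- H. Maennel, O. Bousquet and S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.
- A. Maillard, G. Ben Arous and G. Biroli. Landscape complexity for the empirical risk of generalized linear models. *MSML*, 2020.
- S. Mei, Y. Bai and A. Montanari. The landscape of empirical risk for nonconvex losses. *Ann. Statist.* 46, 2018.
- H. Min, E. Mallada and R. Vidal. Early neuron alignment in two-layer ReLU networks with small initialization. *ICLR*, 2024.
- R. Özkan and C. Hirsch. Affine geometry of Gaussian ReLU networks via conditional Kac–Rice formulas. arXiv:2609.32695, 2026.
- J. Town, E. Boursier, B. Lewis, M. Englert and R. Lazić. Mildly overparameterized ReLU networks on orthogonal data: incremental learning and implicit bias. arXiv:2605.27097, 2026.
- J. G. Wendel. A problem in geometric probability. *Math. Scand.* 11, 1962.
- F. Williams, M. Trager, C. Silva, D. Panozzo, D. Zorin and J. Bruna. Gradient dynamics of shallow univariate ReLU networks. *NeurIPS*, 2019.

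# Appendix

We write $z_S=\sum_{k\in S}z_k$ and use two classical inequalities.

- *Rosenthal's inequality.* For independent centred vectors $Y_k\in\mathbb R^d$ and $r\ge2$,
$$\mathbb E\Big\|\sum_kY_k\Big\|^r\le C_{r,d}\Big[\Big(\sum_k\mathbb E\|Y_k\|^2\Big)^{r/2}+\sum_k\mathbb E\|Y_k\|^r\Big].$$
- *Esseen's inequality* (Esseen, 1966). For a random vector $X\in\mathbb R^l$,
$$\sup_b\mathbb P(\|X-b\|\le1)\le C_l\int_{\|\xi\|\le1}\big|\mathbb E e^{i\langle\xi,X\rangle}\big|\,d\xi .$$

## A Proof of Intermediate Results

### A.1 Proof of Lemma 1

Almost surely, all labels are non-zero and every family of at most $d$ inputs is linearly independent. The pinned inputs lie in $w^\perp$, so there are at most $q$ of them.

Let $w\in\mathcal E_n$ have pins $K$ and active set $S$, and let $L_K=\{x_k:k\in K\}^\perp$. By definition,
$$nG_n(w)\,w=z_S+\sum_{k\in K}\eta_kz_k. \tag{2}$$
Hence $nG_n(w)w$ is the projection of $z_S$ on $L_K$. So $S\neq\emptyset$, and $(K,S)$ determines $w$ up to a sign, which is fixed by the activations. If $w$ and $-w$ gave the same extremal vector, two sums $z_S$ and $z_{S'}$ over disjoint non-empty sets would have the same projection on $L_K$. This has probability zero.

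The numbers $-\eta_k$ are the coordinates of the projection of $z_S$ on the span of $(z_k)_{k\in K}$. Since $z_S$ has a density and is independent of these vectors, almost surely every $\eta_k$ lies in $(0,1)$.

For $u\in\mathbb S$ near $w$, Equation (2) gives
$$G_n(u)=G_n(w)\langle u,w\rangle-Q(u),\qquad Q(u)=-\frac1n\sum_{k\in K}y_k\big(\langle u,x_k\rangle_+-\eta_k\langle u,x_k\rangle\big).$$
Each bracket is at least $c|\langle u,x_k\rangle|$ and vanishes when $\langle u,x_k\rangle=0$.

If a pin has a positive label, moving off its hyperplane while keeping the other pins increases $G_n$ at first order. If $G_n(w)<0$ and $|K|<q$, moving within $\mathbb S\cap L_K$ increases $G_n$. In the remaining cases, either $G_n(w)>0$ and $Q\ge0$, or $|K|=q$ and $Q(u)\ge c\|u-w\|$. In both of them, $w$ is a strict local maximum and, for $u$ near $w$,
$$G_n(w)-\langle u,w\rangle G_n(u)=G_n(w)\big(1-\langle u,w\rangle^2\big)+\langle u,w\rangle Q(u)\ge c\|u-w\|^2. \tag{3}$$
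∎

### A.2 Proof of Proposition 1

The flow reads $\dot w_j=a_jD_j$ and $\dot a_j=\langle w_j,D_j\rangle$. Here $D_j$ is within $C\max_k|h_\theta(x_k)|$ of $\mathfrak D_n(u_j)$, where $u_j=w_j/\|w_j\|$. The flow preserves $|a_j|=\|w_j\|$, and by Grönwall's inequality this quantity never vanishes.

Let $M=1+\frac1n\sum_k\|z_k\|$ and $T=1/(2M)$. As long as $\sum_ja_j^2\le\lambda$, we have $|h_\theta(x_k)|\le C\lambda$, and so $\|D_j\|<M$ for small $\lambda$. It follows that $\sum_ja_j^2\le\lambda^2e^{2Mt}\le\lambda$ until time $T\ln(1/\lambda)$.

If $a_j>0$, then $\dot u_j=P_{u_j}D_j$. For $u$ near $w$, only the pins of $w$ can change activation, and they are orthogonal to $w$. So every $D\in\mathfrak D_n(u)$ satisfies $\langle D,w\rangle=G_n(w)$ and $\langle D,u\rangle=G_n(u)$. By (3),
$$\frac d{dt}\|u_j-w\|^2\le-2c\|u_j-w\|^2+C\lambda$$
in a ball of fixed radius $\rho$ around $w$. This ball is invariant for small $\lambda$, and Grönwall's inequality gives the claim. Negative neurons are symmetric. ∎

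### A.3 Proof of Lemma 2

Differentiating under the expectation gives $\nabla G=P_wD=D-Gw$. The function $\bar p(x)=\int yp(x,y)\,dy$ is continuous and decays exponentially, and $D(w)=\int_{\langle w,x\rangle>0}x\bar p(x)\,dx$.

Rotating $w$ towards a unit vector $e\perp w$ adds a wedge to this half-space and removes the opposite wedge. In polar coordinates in the plane of $w$ and $e$, the derivative of $D$ along $e$ is
$$\int_{w^\perp}x\langle x,e\rangle\bar p(x)\,dx=(A_+-A_-)e .$$
This is continuous in $w$. The tangential part of the derivative of $D-Gw$ is then $(A_+-A_--GI)e$. ∎

### A.4 Proof of Proposition 2

We adapt the sign-flipping argument of Wendel (1962). Fix a non-empty set $S$ and one of the two vectors $w=\pm z_S/\|z_S\|$. This vector is extremal, with active set $S$ and no pins, exactly when the $n$ numbers $\langle w,x_k\rangle$ have the signs prescribed by $S$. These numbers are almost surely non-zero.

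Replacing $(x_k,y_k)$ by $(-x_k,-y_k)$ preserves the law of the sample. It leaves $z_k$ and $w$ unchanged and reverses the $k$-th sign. Each sign pattern therefore has probability $2^{-n}$. Summing over the $2(2^n-1)$ choices gives the result. ∎

## B Proof of Theorem 1

### B.1 An Exact Formula

Let $\pi_w=\mathbb P(\langle w,x\rangle>0)$, which lies in $[c,1-c]$. On this event, $yx$ has the sub-probability density
$$g_w(z)=\int|y|^{-d}\,p(z/y,y)\,\mathbf 1\{\langle w,z/y\rangle>0\}\,dy .$$
With $s_0=2d+2$, define pointwise
$$f_{n,w}=\sum_{s=s_0}^n\binom ns(1-\pi_w)^{n-s}g_w^{*s}.$$

Let $\mathcal E_n'$ be the set of extremal directions with at least $s_0$ active samples. Then
$$\mathbb E|\mathcal E_n\setminus\mathcal E'_n|=\mathcal O(e^{-cn}). \tag{4}$$
Indeed, there are polynomially many pairs $(K,S)$ with $|K|\le q$ and $|S|<s_0$. For each pair, the samples in $K\cup S$ determine $w$, and all the other samples must be inactive.

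For $0\le j\le q$, consider the measure
$$\det\big(\langle x_k,x_l\rangle\big)_{k,l\le j}\ \prod_{k\le j}\chi(x_k,y_k)\,|y_k|\,p(x_k,y_k)\,dx_k\,dy_k\,d\eta_k$$
on $(w^\perp\times\mathbb R\times[0,1])^j$. Let $\Lambda_{j,w}$ be its image under the map to $b=\sum_k\eta_ky_kx_k$, with $\Lambda_{0,w}=\delta_0$. All moments of $\Lambda_{j,w}$ are bounded uniformly in $w$. By the Cauchy–Binet formula, its total mass is $j!\,e_j(A_\chi(w))$.

**Lemma 3.** For every Borel function $F\ge0$ on $\mathbb S\times\mathbb R$,
$$\mathbb E\sum_{\substack{w\in\mathcal E'_n\\|K(w)|=j}}F\big(w,nG_n(w)\big)\prod_{k\in K(w)}\chi(x_k,y_k)
=\binom nj\int_{\mathbb S}\int_{\mathbb R}\int F(w,t)\,|t|^{q-j}f_{n-j,w}(tw-b)\,\Lambda_{j,w}(db)\,dt\,dw .$$

*Proof.* By exchangeability, we take $K=\{1,\dots,j\}$ and multiply by $\binom nj$. Condition on these $j$ samples, and let $V=\det(\langle x_k,x_l\rangle)_{k,l\le j}^{1/2}$. Fix an active set $S$ of size $s$ and a sign for $t$.

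By (2), an extremal direction with these data exists exactly when
$$z_S=tw-\sum_{k\le j}\eta_kz_k\qquad\text{with }w\in\mathbb S\cap L_K,\ \eta\in[0,1]^j,$$
and the other $n-j$ samples have the prescribed activations. For the chosen sign of $t$, the map $(w,t,\eta)\mapsto tw-\sum_k\eta_kz_k$ is injective. Its Jacobian is $|t|^{q-j}V\prod_k|y_k|$. When $j=q$, the set $\mathbb S\cap L_K$ consists of two points and carries the counting measure.

On the image of this map, $w=w(v)$ is a function of $v=z_S$. In the integral over the samples in $S$, replace each variable $x_k$ by $z_k$, and then one of the $z_k$ by $v$. With $v$ fixed, the direction $w(v)$ is fixed too. Integrating out all other variables, including the inactive samples, gives
$$(1-\pi_{w(v)})^{n-j-s}\,g_{w(v)}^{*s}(v)\,dv .$$
Summing over $S$ and over the sign of $t$, the conditional expectation equals
$$V\prod_{k\le j}\chi(x_k,y_k)|y_k|\int_{\mathbb S\cap L_K}\int_{\mathbb R}\int_{[0,1]^j}F(w,t)|t|^{q-j}f_{n-j,w}\Big(tw-\sum_k\eta_kz_k\Big)d\eta\,dt\,dw .$$

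It remains to integrate over the pins. For every Borel $H\ge0$,
$$\int_{(\mathbb R^d)^j}\int_{\mathbb S\cap L_K}H\,dw\,dx_1\cdots dx_j=\int_{\mathbb S}\int_{(w^\perp)^j}H\,V\,dx_1\cdots dx_j\,dw .$$
This is the coarea formula on the set $\{\langle w,x_k\rangle=0,\ k\le j\}$. There, the map $(\langle w,x_k\rangle)_{k\le j}$ has Jacobian $V$ in $w$ and Jacobian $1$ in $(x_k)_k$. The two factors $V$ produce the Gram determinant in $\Lambda_{j,w}$. ∎

### B.2 A Uniform Local Limit Theorem

The covariance of $Z_w$ is positive definite and continuous in $w$. Let $\phi_w$ be the centred Gaussian density on $\mathbb R^d$ with this covariance, and set
$$\rho_{n,w}(u)=n^{d/2}f_{n,w}\big(nD(w)+\sqrt n\,u\big).$$

**Lemma 4.** For every $r>0$, $\ \sup_{w,u}(1+\|u\|)^r\,|\rho_{n,w}(u)-\phi_w(u)|\to0$.

*Proof.* It suffices to prove uniform convergence, together with the bound $\rho_{n,w}(u)\le C_r(1+\|u\|)^{-r}$ for every $r$.

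*Regularity.* The moments of $g_w$ are bounded uniformly in $w$. By Minkowski's inequality,
$$\|g_w\|_{1+1/d}\le\int|y|^{-d/(d+1)}\|p(\cdot,y)\|_{1+1/d}\,dy\le C .$$
By Young's inequality, $g_w^{*s}$ is bounded and continuous for $s\ge d+1$. By the Hausdorff–Young inequality, $\|\hat g_w\|_{d+1}\le C$. Fourier inversion therefore holds pointwise for these convolution powers.

The map $w\mapsto g_w$ is continuous into $L^1$. By compactness and the Riemann–Lebesgue lemma, for each $\epsilon>0$ there is $c_\epsilon>0$ such that $|\hat g_w(\xi)|\le\pi_w-c_\epsilon$ for all $w$ and all $\|\xi\|\ge\epsilon$.

*Uniform convergence.* Since $\binom ns\le n^{s_0}\binom{n-s_0}{s-s_0}$,
$$|\hat f_{n,w}|\le n^{s_0}|\hat g_w|^{s_0}\big(1-\pi_w+|\hat g_w|\big)^{n-s_0}.$$
The integral of this bound over $\|\xi\|\ge\epsilon$ is exponentially small. On $\|\xi\|\le\epsilon$, the function $\hat f_{n,w}$ differs by $\mathcal O(e^{-cn})$ from $(\mathbb Ee^{i\langle\xi,Z_w\rangle})^n$.

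For small $\epsilon$, Taylor's formula bounds the modulus of this power by $e^{-cn\|\xi\|^2}$. It also shows that after centring and rescaling by $\sqrt n$, the power converges to $\hat\phi_w$ at every point, uniformly in $w$. Fourier inversion and dominated convergence give $\sup_{w,u}|\rho_{n,w}-\phi_w|\to0$.

*Tail bound.* Let $\bar g=g_w/\pi_w$, with mean $\mu=D(w)/\pi_w$. The same Fourier estimates give $\|\bar g^{*s}\|_\infty\le Cs^{-d/2}$ for $s\ge d+1$.

For $s\ge s_0$, split a sum of $s$ independent variables of density $\bar g$ into two halves. If the total is $v$, one half is at distance at least $\|v-s\mu\|/2$ from its mean. We bound the probability of this event by Rosenthal's inequality, and the density of the other half by its supremum. This yields
$$\bar g^{*s}(v)\le C_r\,s^{-d/2}\big(1+\|v-s\mu\|/\sqrt s\big)^{-r}.$$
Moreover,
$$1+\frac{\|v-nD(w)\|}{\sqrt n}\le\Big(1+\frac{\|v-s\mu\|}{\sqrt s}\Big)\Big(1+C\frac{|s-n\pi_w|}{\sqrt n}\Big).$$
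Averaging over $s$ with the binomial weights gives the tail bound. ∎

### B.3 Conclusion

Apply Lemma 3 with $F=\mathbf 1\{w\in U\}$. Substitute $t=nG(w)+\sqrt n\,\tau$, and set
$$u_0=\tau w-\sqrt n\,\nabla G(w),\qquad\text{so that}\qquad\|u_0\|^2=\tau^2+n\|\nabla G(w)\|^2 .$$
Then $f_{n-j,w}(tw-b)=(n-j)^{-d/2}\rho_{n-j,w}(u)$, where
$$u=\frac{\sqrt n\,u_0+jD(w)-b}{\sqrt{n-j}} .$$

We have $\|u-u_0\|\le Cn^{-1/2}(1+\|u_0\|+\|b\|)$. Every point $u'$ of the segment $[u_0,u]$ satisfies $1+\|u_0\|\le C(1+\|u'\|)(1+\|b\|)$. Lemma 4 and the decay of the gradient of $\phi_w$ thus give, for every $r$ and uniformly in all variables,
$$|\rho_{n-j,w}(u)-\phi_w(u_0)|\le o(1)\,(1+\|b\|)^{r+2}(1+\|u_0\|)^{-r}.$$
In addition,
$$|t/n|^{q-j}=|G(w)|^{q-j}+\mathcal O\big(n^{-1/2}(1+|\tau|)^q\big),\qquad\int\phi_w(u_0)\,d\tau=\gamma_w\big(\sqrt n\,\nabla G(w)\big).$$

The prefactors combine into $\binom njn^{q-j}\sqrt n\,(n-j)^{-d/2}\sim n^{q/2}/j!$. After integration in $b$ and $\tau$, the directions with $j$ pins therefore have the weighted density
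$$n^{q/2}\Big[|G|^{q-j}e_j(A_\chi)\,\gamma_w(\sqrt n\,\nabla G)+o(1)\big(1+\sqrt n\|\nabla G\|\big)^{-r}\Big]$$
for every $r$, uniformly in $w$. Since $\sum_j|G|^{q-j}e_j(A_\chi)=\det(|G|I+A_\chi)$, the first claim follows with (4).

For local maxima, Lemma 1 prescribes $\chi=\mathbf 1\{y<0\}$, with the restriction $t>0$ when $j<q$. For these $j$, the factor $|t|^{q-j}$ becomes $t_+^{q-j}$, which is also locally Lipschitz. The same computation gives $\det((G)_+I+A_-)$. Local minima are symmetric. ∎

## C Proofs of Theorems 2 and 3

### C.1 Proof of Theorem 2

Let $\mathcal M$ be a non-degenerate critical point or a Morse–Bott critical manifold, of dimension $\kappa'$. Near $\mathcal M$, we have $\|\nabla G(w)\|\ge c\operatorname{dist}(w,\mathcal M)$.

Write $w=\exp_v(u/\sqrt n)$, with $v\in\mathcal M$ and $u$ in the normal space $N_v$ of $\mathcal M$ in $\mathbb S$. The Jacobian is equivalent to $n^{-(q-\kappa')/2}$, and $\sqrt n\,\nabla G(w)\to\nabla^2G(v)u$. The integrand of Theorem 1 is dominated by $C(1+\|u\|)^{-d}$. For a small tubular neighbourhood $U$ of $\mathcal M$, it follows that
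$$n^{-\kappa'/2}\,\mathbb EN_n(U)\longrightarrow\int_{\mathcal M}\det\big(|G|I+A_++A_-\big)(v)\int_{N_v}\gamma_v\big(\nabla^2G(v)u\big)\,du\,dv\ \in(0,\infty).$$
Compact sets without critical points contribute $o(1)$. The same holds for maxima and minima with their own determinants. This proves (iii).

When $\mathcal M=\{w^\star\}$, the inner integral is $1/|\det\nabla^2G(w^\star)|$, and Lemma 2 gives the formulas in (i). With $B=|G|I+A_++A_-$, both matrices $B\pm\nabla^2G$ are positive definite. The eigenvalues of $B^{-1/2}(\nabla^2G)B^{-1/2}$ thus lie in $(-1,1)$, and so $\operatorname{mult}(w^\star)>1$.

A Morse function has finitely many critical points, which gives the first half of (ii). For any $G$, Theorem 1 and the bound $\det A_-\ge c$ give, for large $n$,
$$\mathbb EN_n^{\max}\ge c\,n^{q/2}\operatorname{area}\{\|\nabla G\|\le n^{-1/2}\}-\mathcal O(e^{-cn}).$$
Suppose that $w^\star$ is a degenerate critical point, and substitute $w=\exp_{w^\star}(u/\sqrt n)$. By Fatou's lemma, the lower limit of the right-hand side is at least $c$ times the volume of $\{u:\|\nabla^2G(w^\star)u\|<1\}$. This volume is infinite. ∎

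### C.2 Proof of Theorem 3

Gaussian integration by parts along directions orthogonal to $w$ gives
$$\nabla G(w)=\vartheta(w)\,P_w\beta,\qquad\vartheta(w)=\mathbb E\big[(f^\star)'(\langle\beta,x\rangle)\,\mathbf 1\{\langle w,x\rangle>0\}\big].$$
If $y=\sigma\xi$ on $w^\perp$, then $A_\pm(w)=\frac{\sigma}{2\pi}I$. If moreover $y=\sigma\xi$ on the whole active half-space, then $G(w)=0$ and $\gamma_w$ has covariance $\frac{\sigma^2}2I$. In that case,
$$\det(A_++A_-)\,\gamma_w(v)=\pi^{-3q/2}e^{-\|v\|^2/\sigma^2}. \tag{5}$$

*Linear teacher.* Here $G(w)=\langle w,\beta\rangle/2$. Both critical points $\pm\beta$ have multiplicity $(\frac12+\frac\sigma\pi)^q/(\frac12)^q$.

*ReLU teacher.* Let $\omega$ be the angle between $w$ and $-\beta$. Then $\vartheta=\omega/(2\pi)$ and $\|\nabla G\|=\omega\sin\omega/(2\pi)$. The point $\beta$ is non-degenerate and contributes $\mathcal O(1)$.

Near $-\beta$, substitute $w=\exp_{-\beta}(n^{-1/4}u)$, so that $\sqrt n\,\nabla G(w)\to\|u\|u/(2\pi)$. Equation (5) holds at $-\beta$. By Theorem 1 and dominated convergence,
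$$n^{-q/4}\,\mathbb EN_n\to\pi^{-3q/2}\int_{\mathbb R^q}e^{-\|u\|^4/(2\pi\sigma)^2}du=\pi^{-3q/2}\,\frac{\pi^{q/2}\,\Gamma(1+q/4)}{\Gamma(1+q/2)}\,(2\pi\sigma)^{q/2}.$$

*Teacher $b-|t|$.* Here $\vartheta=-\frac1\pi\arcsin\langle w,\beta\rangle$. The poles $\pm\beta$ are non-degenerate, and the equator has normal Hessian $-1/\pi$. Theorem 2(iii) applies with $\kappa=d-2$.

*Random labels.* Here $G=0$ and (5) holds everywhere, so Theorem 1 gives the result directly. ∎

## D Proof of Theorem 4

### D.1 A Second Moment Bound

For $U\subset\mathbb S$, let $U^+$ be its $1/n$-neighbourhood in $\mathbb S$. For $w,w'\in\mathbb S$, write $\delta=\|w-w'\|$ and $\ell=1+n\delta$.

**Lemma 5.** For every integer $r>d$, all large $n$ and all Borel sets $U$ with $\operatorname{diam}U^+\le1$,
$$\mathbb EN_n(U)^2\le C_r\,n^{q/2}\operatorname{area}(U^+)\,\sup_{w\in U^+}J(w),$$
where
$$J(w)=n^q\int_{U^+}\ell^{-q/2}\Big(1+\frac{n\|\nabla G(w)-\nabla G(w')\|}{\sqrt\ell}\Big)^{-r}dw' .$$

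*Proof.* Let $T_w=P_wz_{S(w)}$ and $\psi(T)=(1+\|T\|)^{-r}$.

*Step 1: reduction to fixed directions.* Call the sample $k$ *close* to $w$ if $|\langle w,x_k\rangle|\le\|x_k\|/n$, and set
$$R_w=1+\sum_k(1+\|z_k\|)\big(\mathbf 1\{k\text{ close to }w\}+1/n\big).$$
In the ball $B_w$ of radius $1/n$ around $w$, only close samples change activation. This ball thus meets at most $CR_w^d$ activation patterns, each containing at most one extremal direction. If it contains one, projecting (2) on $w^\perp$ gives $\|T_w\|\le R_w$. Hence
$$N_n(B_w)\le CR_w^{d+2r}\psi(T_w)^2 .$$
Moreover, $N_n(U)\le Cn^q\int_{U^+}N_n(B_w)\,dw$. With $\nu=2d+4r$, we obtain
$$\mathbb EN_n(U)^2\le Cn^{2q}\iint_{U^+\times U^+}\mathbb E\big[(R_w+R_{w'})^\nu\,\psi(T_w)^2\psi(T_{w'})^2\big]\,dw\,dw'. \tag{6}$$

*Step 2: removing the close samples.* Write $R_w+R_{w'}=2+\sum_k\varrho_k$, where $\varrho_k$ depends only on sample $k$. By Assumption 1, $\mathbb E[\varrho_k^a(1+\|z_k\|)^{4r}]\le C/n$ for $1\le a\le\nu$.

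Expand the $\nu$-th power. There are $\mathcal O(n^i)$ monomials involving exactly $i$ samples. Deleting these samples from $T_w$ and $T_{w'}$ changes $\psi(T_w)^2\psi(T_{w'})^2$ by a factor at most $\prod(1+\|z_k\|)^{4r}$. By independence, the expectation in (6) is at most
$$C\max_{n-\nu\le n'\le n}\mathbb E\big[\psi(T_w)^2\psi(T_{w'})^2\big],$$
where $T_w$ and $T_{w'}$ are now built from $n'$ samples.

*Step 3: anti-concentration.* We claim that for any sample size in $[n/3,n]$ and all shifts $b\in w^\perp$, $b'\in w'^\perp$,
$$\mathbb E\big[\psi(T_w+b)\,\psi(T_{w'}+b')\big]\le C(n\ell)^{-q/2}. \tag{7}$$

Take $\xi\in w^\perp$ and $\xi'\in w'^\perp$ of norm at most one, and let $\Theta=\langle\xi,Z_w\rangle+\langle\xi',Z_{w'}\rangle$. The angle between $w$ and $w'$ is at most $\pi/3$. So with probability at least $c$, a sample is inactive for both and $\Theta=0$. With $\Theta'$ an independent copy,
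$$1-|\mathbb Ee^{i\Theta}|^2=\mathbb E[1-\cos(\Theta-\Theta')]\ge c\,\mathbb E\big[\Theta^2\,;\ \|x\|\le1,\ \tfrac12\le|y|\le1\big].$$
The density $p$ is bounded below on this region, and we use two parts of it.

The inputs that are active for both directions include the ball of radius $1/4$ around $w/2$. They contribute at least $c\|\xi+\xi'\|^2$.

The inputs that are active only for $w$ form a wedge of angle at least $\delta$. They can be written $x=s(w\sin\omega+e\cos\omega)+x^\perp$, with $s>0$ and $0<\omega\le\pi/3$. Here $e\perp w$ is a unit vector in the plane of $w$ and $w'$, and $x^\perp$ is orthogonal to that plane. On this wedge, $\Theta=y(s\cos\omega\,\langle\xi,e\rangle+\langle\xi,x^\perp\rangle)$. The cross term of $\Theta^2$ has zero Lebesgue integral, by symmetry in $x^\perp$. So the wedge contributes at least $c\delta\|\xi\|^2$.

By Esseen's inequality, $(T_w,T_{w'})$ lies in a given unit ball of $w^\perp\times w'^\perp$ with probability at most
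$$C\iint_{\|\xi\|,\|\xi'\|\le1}e^{-cn(\|\xi+\xi'\|^2+\delta\|\xi\|^2)}\,d\xi'\,d\xi\le Cn^{-q/2}\ell^{-q/2}.$$
Summing over a grid of unit balls gives (7), since $r>q$.

*Step 4: the decay factor.* The difference $T_w-T_{w'}$ is a sum of $n'$ copies of $Y=P_wZ_w-P_{w'}Z_{w'}$. We have $\mathbb EY=\nabla G(w)-\nabla G(w')$, and $\mathbb E\|Y\|^a\le C_a\delta$ for $a\ge1$.

Let $\Delta=n'\|\mathbb EY\|$ and split the sample into two halves. By Rosenthal's inequality, the sum over a given half deviates from its mean by at least $\Delta/3$ with probability at most $C(1+\Delta/\sqrt\ell)^{-r}$. On that event, we condition on this half and apply (7) to the other one.

If neither half deviates, then $\|T_w-T_{w'}\|\ge\Delta/3$, and so $\psi(T_w)\psi(T_{w'})\le(1+\Delta/3)^{-r}$. We apply (7) to the remaining factor $\psi(T_w)\psi(T_{w'})$. Altogether,
$$\mathbb E\big[\psi(T_w)^2\psi(T_{w'})^2\big]\le C(n\ell)^{-q/2}\big(1+\Delta/\sqrt\ell\big)^{-r}.$$
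Inserting this bound in (6) proves the lemma. ∎

### D.2 Proof of Theorem 4 (i)

Fix $r=4d$. We construct sets $U=U_n$ of small diameter, on which $\sqrt n\|\nabla G\|\le C$, such that
$$c\,n^{\alpha}\le n^{q/2}\operatorname{area}(U)\le n^{q/2}\operatorname{area}(U^+)\le Cn^{\alpha},\qquad\sup_{U^+}J\le Cn^\alpha. \tag{8}$$

Theorem 1 then gives $\mathbb EN_n^{\max}(U)\ge cn^\alpha$, and Lemma 5 gives $\mathbb EN_n^{\max}(U)^2\le Cn^{2\alpha}$. The Paley–Zygmund inequality yields the first claim. The event that $N_n^{\max}\ge cn^\alpha$ infinitely often then has positive probability. It is invariant under finite permutations of the samples, so it has probability one by the Hewitt–Savage law.

*Morse–Bott case.* Take $w^\star$ on a critical manifold of dimension $\kappa$. Let $\Pi_0$ and $\Pi_1$ be the orthogonal projections on the kernel and the range of $\nabla^2G(w^\star)$. By the inverse function theorem,
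$$(s,v)=\big(\Pi_0w,\ \Pi_1\nabla G(w)\big)\in\mathbb R^\kappa\times\mathbb R^{q-\kappa}$$
is a $C^1$ chart near $w^\star$. The critical manifold is contained in $\{v=0\}$ and has the same dimension, so the two coincide near $w^\star$. Hence $\|\nabla G\|\le C\|v\|$.

Let $U=\{\|s\|\le\epsilon,\ \|v\|\le Ln^{-1/2}\}$, with $\epsilon$ small and $L>0$ fixed. The area bounds in (8) hold. Moreover, $\|\nabla G(w)-\nabla G(w')\|\ge\|v-v'\|$. Rescaling the coordinate differences by $n$ gives
$$J\le C\int_{\|s\|\le Cn}\int_{\mathbb R^{q-\kappa}}\ell^{-q/2}\big(1+\|v\|/\sqrt\ell\big)^{-r}dv\,ds,\qquad\ell=1+\|s\|+\|v\| .$$

Put $\ell_0=1+\|s\|$ and $a=\|v\|/\sqrt{\ell_0}$. Then $\ell_0\le\ell\le\ell_0(1+a)$, so that $1+\|v\|/\sqrt\ell\ge\sqrt{1+a}$. The inner integral is therefore at most $C\ell_0^{-\kappa/2}$, and $J\le Cn^{\kappa/2}$.

*ReLU teacher.* With $\omega$ the angle to $-\beta$, let $U=\{n^{-1/4}\le\omega\le2n^{-1/4}\}$. The gradient and area bounds hold by Appendix C.2.

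In the chart $u=P_\beta w$, we have $P_\beta\nabla G=a\,u$ with $a=\omega\cos\omega/(2\pi)$. Near $-\beta$, the factor $a$ increases with $\|u\|$. Therefore
$$\langle au-a'u',u-u'\rangle=\tfrac{a+a'}2\|u-u'\|^2+\tfrac{a-a'}2\big(\|u\|^2-\|u'\|^2\big)\ge\tfrac{a+a'}2\|u-u'\|^2 .$$
So $\|\nabla G(w)-\nabla G(w')\|\ge cn^{-1/4}\|w-w'\|$ on $U^+$. It follows that
$$J\le C\int_{\mathbb R^q}(1+\|v\|)^{-q/2}\Big(1+\frac{n^{-1/4}\|v\|}{\sqrt{1+\|v\|}}\Big)^{-r}dv\le Cn^{q/4},$$
as one sees by splitting the integral at $\|v\|=\sqrt n$. This proves (8). ∎

### D.3 Proof of Theorem 4 (ii)

Let $U$ be the ball of radius $L/\sqrt n$ around $w^\star$. The computation in Appendix D.2 is local, and with $\kappa=0$ it gives $\mathbb EN_n(U)^2\le C_L$.

By Appendix C.1, the mean counts in $U$ converge to the limits of Theorem 2(i), multiplied by a common factor that tends to one as $L\to\infty$. Since $\operatorname{mult}(w^\star)>1$, we can fix $L$ such that $\mathbb E(N_n(U)-1)_+\ge c$ for large $n$.

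The limiting mean number of saddles in $U$ is a positive multiple of
$$\det(X+X')-\det X-\det X',\qquad X=(G)_+I+A_-,\quad X'=(-G)_+I+A_+ .$$
This quantity is positive when $q\ge2$, by Minkowski's determinant inequality.

Both claims now follow from $\mathbb P(W>0)\ge(\mathbb EW)^2/\mathbb EW^2$, applied to $W=(N_n(U)-1)_+$ and to the number of saddles in $U$. ∎
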